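# OPTIMAL SMOOTHNESS OF THE KERNEL ESTIMATOR OF QUANTILE

Claude

*Autonomous unpublished manuscript*

**Abstract.** How smoothly can a statistic depend on the data if, for every sample, it must stay close to the sample quantile? Curvature is measured here by second differences in the maximum norm. For the $k$-th of $m$ order statistics, the least possible product of curvature and error range is shown to be $\log(k(m-k+1))$, up to an additive constant of at most 4. The kernel estimator with the logistic kernel and a fixed smoothing parameter exceeds this logarithm by less than $\log 4$. Among even, positive, log-concave $C^1$ kernels, the excess is bounded exactly for those with exponential tails. The lower bound extends to max–min statistics and is sharp, up to the same constant, for iterated quantiles on regular trees of any depth.

**1. Introduction.** Sample quantiles, unlike sample moments, are not differentiable functions of the observations. The whole weight of a sample quantile rests on one observation and jumps to another when the two cross. Centred measurement errors of size $\delta$ may therefore shift its expectation by an amount of order $\delta$, whereas for a statistic with bounded second derivative the shift is of order $\delta^2$. Kernel estimators remove this defect at the price of departing from the sample quantile. Kulczycki and Dawidowicz [7] proved the strong consistency of one such estimator and proposed the logistic kernel for it, because its primitive is easy to compute.

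In this paper it will be asked whether any statistic at all offers a better exchange of accuracy for smoothness. Put $l=m-k+1$. The logistic estimator has curvature at most $1/h$, and its deviation from the $k$-th order statistic ranges over an interval of length less than $h(\log(kl)+\log 4)$. The main result is that, for every function of curvature at most $1/h$, this length is at least $h(\log(kl)-4)$. Thus the observations below and above the quantile make separate contributions, which add up, and the median is asymptotically twice as hard to smooth as the maximum. The kernel matters: for the median, the normal kernel loses at least a factor of two asymptotically. The problem will also be solved, up to an additive constant, for iterated quantiles on regular trees and for quantiles with a tolerance in rank. All results concern the worst case over samples, with $h$ independent of the data.

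The estimator goes back to Nadaraya [9]; see also [2]. Bao, Bucht and Schnelli [3] recently used its logistic version as a smooth substitute for order statistics, with derivative bounds independent of $m$ and $k$. Theorem 1 is a version of that observation with explicit constants. Another substitute, with an error bound proportional to $k\log m$, is used in [4]. Lower bounds have been studied for convex approximations of the maximum: following [5], Samakhoana and Grimmer [11] obtained an error range of about $0.8145\log m$, against the upper bound $\log m$. Theorem 3 gives the sharp leading constant at every rank and assumes no convexity.

**2. Smooth approximations of quantiles.**

**2.1. Kernel estimator of quantile.** A sample is a vector $x\in\mathbb R^m$, with order statistics $x_{(1)}\le\dots\le x_{(m)}$. Let $\|\cdot\|$ be the maximum norm, $\mathbf 1_A$ the indicator vector of a set $A$ of indices, and $\mathbf 1$ the vector of ones. The *curvature* of an arbitrary function $T:\mathbb R^m\to\mathbb R$ is

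$$\kappa(T)=\sup_{x,\;v\ne0}\frac{|T(x+v)+T(x-v)-2T(x)|}{\|v\|^2}.\tag{1}$$

For $T\in C^2$ it equals the supremum of $|D^2T(x)[v,v]|$ over all $x$ and $\|v\|\le1$. In that case $\kappa(T)/2$ is the best constant $C$ in the inequality $|ET(x+\xi)-T(x)|\le C\delta^2$, taken over all $x$, all $\delta$, and all centred, arbitrarily dependent errors with $\|\xi\|\le\delta$.

The *error range* of $T$ with respect to a target statistic $Q$ is

$$\omega(T)=\sup(T-Q)+\sup(Q-T).\tag{2}$$

After a suitable constant is added to $T$, its uniform distance from $Q$ is $\omega(T)/2$. All targets below are positively homogeneous. Replacing $T(x)$ by $T(hx)/h$ therefore multiplies $\kappa$ by $h$ and divides $\omega$ by $h$.

Let the kernel $K$ be an even, positive probability density of class $C^1$, with distribution function $I$, and put $\tau=-K'/K$. For $h>0$ and $r\in(0,1)$, the kernel estimator $\hat q=\hat q(x)$ is the unique solution of

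$$\sum_{i=1}^m I\Big(\frac{\hat q-x_i}{h}\Big)=mr.\tag{3}$$

LEMMA 1. *The function $\hat q$ is of class $C^2$. With $t_i=(\hat q-x_i)/h$, its gradient is the probability vector $w$ given by $w_i=K(t_i)/\sum_jK(t_j)$, and*

$$D^2\hat q(x)[v,v]=\frac1h\sum_{i=1}^m w_i\,\tau(t_i)\,(v_i-w\cdot v)^2.\tag{4}$$

*If the ranks $k,k'$ satisfy $k-1<mr<k'$, then*

$$x_{(k)}-hI^{-1}\Big(\frac{m-mr}{m-k+1}\Big)\le\hat q\le x_{(k')}+hI^{-1}\Big(\frac{mr}{k'}\Big),\tag{5}$$

*and neither constant can be improved.*

PROOF. Smoothness follows from the implicit function theorem. Differentiating (3) once and twice in the direction $v$ gives

$$\sum_iK(t_i)(\hat q'-v_i)=0,\qquad \hat q''\sum_iK(t_i)+\frac1h\sum_iK'(t_i)(\hat q'-v_i)^2=0,$$

and hence the gradient and formula (4).

At the upper end of (5), each of the $k'$ smallest observations contributes at least $mr/k'$ to the sum in (3). This proves the upper bound. It is approached when $k'$ observations equal 0 and the others tend to $+\infty$. The substitution $(x,r)\mapsto(-x,1-r)$ gives the lower bound. □

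Unless stated otherwise, the target is $Q(x)=x_{(k)}$, and

$$mr=k-\tfrac12,\qquad l=m-k+1.\tag{6}$$

Lemma 1 then yields

$$\omega(\hat q)=h(u_k+u_l),\qquad\text{where } u_n=I^{-1}\Big(1-\frac1{2n}\Big).\tag{7}$$

For a probability vector $w$, write $\operatorname{Var}_w(v)=\sum_iw_i(v_i-w\cdot v)^2$. This quantity is at most $\|v\|^2$.

THEOREM 1. *For the logistic kernel, given by $I(u)=1/(1+e^{-u})$, one has $|D^2\hat q[v,v]|\le\operatorname{Var}_w(v)/h$. Under (6),*

$$\kappa(\hat q)\le\frac1h,\qquad \omega(\hat q)=h\log\big((2k-1)(2l-1)\big).\tag{8}$$

PROOF. Here $|\tau|=|2I-1|<1$ and $u_n=\log(2n-1)$. It remains to apply (4) and (7). □

**2.2. Lower bound for arbitrary statistics.** The lower bound will be proved for every target of the form

$$Q(x)=\max_{C\in\mathcal C}\ \min_{i\in C}x_i,\tag{9}$$

where $\mathcal C$ is a nonempty family of nonempty sets of indices. The family of all $l$-element sets gives $x_{(k)}$. Every such $Q$ is 1-Lipschitz and satisfies $Q(x+c\mathbf 1)=Q(x)+c$.

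LEMMA 2. *If $\kappa(T)\le1$ and $\omega(T)<\infty$, then for every $\varepsilon>0$ there is a $C^\infty$ function $T_1$ with $\omega(T_1)\le\omega(T)+2\varepsilon$ and*

$$|D^2T_1(x)[v,v]|\le\tfrac14\big(\max_iv_i-\min_iv_i\big)^2\quad\text{for all }x,v.\tag{10}$$

PROOF. For each $x$, the function $c\mapsto T(x+c\mathbf 1)-c$ is bounded. Let $T_0(x)$ be its value under a fixed translation invariant mean on the bounded functions on $\mathbb R$. Then $\kappa(T_0)\le1$, $\omega(T_0)\le\omega(T)$, and

$$T_0(x+c\mathbf 1)=T_0(x)+c.\tag{11}$$

The function $T_0(x)+\frac12\sum_ix_i^2$ is midpoint convex and locally bounded, hence continuous.

Let $T_1$ be the convolution of $T_0$ with a smooth probability density supported in $\{\|x\|\le\varepsilon\}$. The curvature bound and (11) are preserved. Since $Q$ is 1-Lipschitz, the error range grows by at most $2\varepsilon$. By (11), $D^2T_1[v,v]$ does not change when a multiple of $\mathbf 1$ is subtracted from $v$. Subtracting the midrange of $v$ gives (10). □

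The next lemma is the central step. One coordinate is placed at 0, and the others are scattered below it with an exponential law. The law is chosen so that the distinguished coordinate cannot be recognized until the others have been followed almost up to 0. Chains of vectors with fewer and fewer tied largest coordinates were used, in the convex case, in [11].

LEMMA 3. *For every $a\ge1$ there is a probability law $P_a$, with bounded support in $(-\infty,0]$, having the following property. Let $S\subset Z\subset\{1,\dots,m\}$ with $\#S\ge a$, and let $\iota$ be uniformly distributed on $S$. Let the random vector $X$ have fixed coordinates outside $Z$, let $X_\iota=0$, and, given $\iota$, let the coordinates in $Z\setminus\{\iota\}$ be independent with law $P_a$. Then every smooth $T$ satisfying (10) fulfils*

$$T(EX)-\max_{j\in Z}EX_j\ \ge\ ET(X)+\log a-2.\tag{12}$$

PROOF. For $a\le2$, take the point mass at 0. Let $a>2$, and put $n=a/2$ and $H=2\log n$. Define $P_a$ as the law of $\eta-H$, where $\eta\in[0,H]$ and

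$$P(\eta>s)=p(s)=\tfrac12e^{-s/2}\quad\text{for }0\le s<H.\tag{13}$$

Write $X=x^0+Y$, where $x^0$ equals $-H$ on $Z$ and agrees with $X$ elsewhere. With coordinatewise operations, put

$$X(s)=x^0+\min(Y,s),\qquad W(s)=(Y-s)_+,$$

$$A_s=\{j:Y_j>s\},\qquad B_s=A_s\cap S.$$

Apart from finitely many $s$, one has $X'(s)=\mathbf 1_{A_s}=-W'(s)$. Integrating the derivative of $T(X(s))+\nabla T(X(s))\cdot W(s)$ over $[0,H]$ gives

$$T(X)-T(x^0)-\nabla T(x^0)\cdot Y=\int_0^HD^2T(X(s))\big[\mathbf 1_{A_s},W(s)\big]\,ds.\tag{14}$$

Fix $s<H$, put $u=H-s$, and condition on $X(s)$ and $A_s$. All values $\iota\in B_s$ give these data the same likelihood, so $\iota$ is conditionally uniform on $B_s$. Moreover $W_\iota(s)=u$. By (13), every other coordinate of $W(s)$ in $A_s$ has conditional mean

$$g(u)=2(1-e^{-u/2})\le u.$$

Therefore

$$E\big[W(s)\mid X(s),A_s\big]=g(u)\,\mathbf 1_{A_s}+\frac{u-g(u)}{\#B_s}\,\mathbf 1_{B_s}.\tag{15}$$

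By (10), the quadratic form $D^2T$ is at most $\frac14$ in absolute value on indicator vectors. For $B\subset A$ it follows that

$$2D^2T[\mathbf 1_A,\mathbf 1_B]=D^2T[\mathbf 1_A,\mathbf 1_A]+D^2T[\mathbf 1_B,\mathbf 1_B]-D^2T[\mathbf 1_{A\setminus B},\mathbf 1_{A\setminus B}]\le\tfrac34.\tag{16}$$

The variable $\#B_s-1$ is binomial with parameters $\#S-1$ and $p(s)$. Hence

$$E\frac1{\#B_s}=\frac{1-(1-p(s))^{\#S}}{\#S\,p(s)}\le\frac1{a\,p(s)}=e^{-u/2}.\tag{17}$$

Combining (14)–(17), one obtains

$$\begin{aligned}ET(X)-T(x^0)-\nabla T(x^0)\cdot EY&\le\frac14\int_0^Hg(u)\,du+\frac38\int_0^\infty(u-g(u))e^{-u/2}du\\&=\frac H2-\Big(1-\frac1n\Big)+\frac34.\end{aligned}\tag{18}$$

All coordinates of $EY$ lie between 0 and

$$\mu=\int_0^Hp(s)\,ds+\frac Ha=1-\frac1n+\frac{\log n}n\le1+e^{-2}.$$

Consequently $\max_{j\in Z}EX_j\le\mu-H$, and Taylor's formula with (10) gives

$$T(EX)\ge T(x^0)+\nabla T(x^0)\cdot EY-\mu^2/8.\tag{19}$$

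From (18) and (19),

$$T(EX)-\max_{j\in Z}EX_j-ET(X)\ge\log n-\frac{\log n}n-\frac34-\frac{\mu^2}8.$$

Since $\log2+e^{-1}+\frac34+\frac18(1+e^{-2})^2<2$, this proves (12). □

Call a pair $(z,z')$ of vectors in $\{0,1\}^m$ a *boundary edge* if $Q(z)=0$, $Q(z')=1$, and $z'$ arises from $z$ by changing a single 0 to 1. The degree condition below is borrowed from Boolean complexity, where such edge counts underlie the bounds of Khrapchenko [6] and Ambainis [1].

THEOREM 2. *Let $Q$ have the form (9), and let $a,b\ge1$. Suppose that $\mathcal E$ is a nonempty set of boundary edges in which every lower endpoint belongs to at least $a$ edges and every upper endpoint to at least $b$ edges. Then every function $T:\mathbb R^m\to\mathbb R$ with $\kappa(T)\le1/h$ satisfies*

$$\omega(T)\ge h\big(\log(ab)-4\big).\tag{20}$$

PROOF. By scaling and Lemma 2, it may be assumed that $h=1$ and that $T$ is smooth and satisfies (10).

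Choose $(z,z')$ uniformly from $\mathcal E$, and let $\iota$ be the coordinate in which they differ. Put $X_\iota=0$. Given the edge, draw the other coordinates independently: $X_j$ has law $P_a$ if $z_j=0$, and $-X_j$ has law $P_b$ if $z_j=1$. Both suprema in (2) will be compared with the same number $ET(X)$.

Condition first on $z$ and on the coordinates of $X$ outside $Z=\{j:z_j=0\}$. Given $z$, those coordinates are independent of $\iota$. Thus $\iota$ remains uniform on a subset of $Z$ with at least $a$ elements, and Lemma 3 applies. Let $\bar x$ be the conditional mean of $X$. Since $Q(z)=0$, every $C\in\mathcal C$ meets $Z$, so $Q(\bar x)\le\max_{j\in Z}\bar x_j$. The left side of (12) is therefore at most $\sup(T-Q)$. Taking expectations gives

$$\sup(T-Q)\ge ET(X)+\log a-2.\tag{21}$$

Next condition on $z'$ and on the coordinates of $X$ outside $Z'=\{j:z'_j=1\}$. In the same way, Lemma 3 applies with $b$ in place of $a$ to the vector $-X$ and the function $x\mapsto-T(-x)$. Since $Q(z')=1$, the set $Z'$ contains a member of $\mathcal C$, so $Q(x)\ge\min_{j\in Z'}x_j$ for every $x$. Hence

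$$\sup(Q-T)\ge-ET(X)+\log b-2.\tag{22}$$

Adding (21) and (22) completes the proof. □

THEOREM 3. *Let $Q(x)=x_{(k)}$, where $1\le k\le m$, and let $\hat q$ be given by (3) and (6) with the logistic kernel. Every function $T$ with $\kappa(T)\le1/h$ satisfies*

$$\omega(T)\ \ge\ h\big(\log(kl)-4\big)\ \ge\ \omega(\hat q)-(4+\log4)\,h.\tag{23}$$

PROOF. Take all boundary edges. A lower endpoint has exactly $k$ zeros, and any of them may be changed. An upper endpoint has exactly $l$ ones, and any of them may be changed. Theorem 2 with $a=k$ and $b=l$ gives the first inequality, and (8) gives the second. □

**2.3. Choice of the kernel.** The product $\kappa(\hat q)\omega(\hat q)$ does not depend on $h$, so it can serve to compare kernels.

LEMMA 4. *For every kernel admitted in Subsection 2.1, the estimator of the median of $m=2k-1\ge3$ observations satisfies*

$$\kappa(\hat q)\,\omega(\hat q)\ge2\Big(1-\frac1k\Big)u_k\,|\tau(u_k)|.\tag{24}$$

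PROOF. Let $h=1$. Let $k$ observations equal 0 and the others equal $M$. Among the first $k$ coordinates of $v$, let $\lfloor k/2\rfloor$ equal $1$ and $\lfloor k/2\rfloor$ equal $-1$; set all remaining coordinates to 0. Then $w\cdot v=0$.

As $M\to\infty$, the estimator tends to $u_k$ and each of the first $k$ weights tends to $1/k$. So (4) tends to $2\lfloor k/2\rfloor\tau(u_k)/k$. By (7), $\omega(\hat q)=2u_k$. □

For the normal kernel, $\tau(u)=u$ and $u_k^2\sim2\log k$. The right side of (24) is then asymptotic to $4\log k$, twice the optimal value.

THEOREM 4. *Let $K$ be an even, positive, log-concave probability density of class $C^1$, and let $\hat q$ be given by (3) and (6). The following conditions are equivalent:*

*(a) $\kappa(\hat q)\omega(\hat q)-\log(kl)$ is bounded above over all $m$ and $k$;*

*(b) it is bounded above over the medians, $m=2k-1$;*

*(c) for some $\lambda>0$, the function $e^{\lambda u}K(u)$ has a finite positive limit as $u\to\infty$.*

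PROOF. Let $h=1$. The function $\tau$ is odd and nondecreasing.

Under (c) it increases to $\lambda$, so (4) gives $\kappa(\hat q)\le\lambda$. Also $e^{\lambda u}(1-I(u))$ has a finite positive limit, so $\lambda u_n-\log n$ is bounded. Together with (7), this proves (a). Clearly (a) implies (b).

Assume (b), and put $\Lambda=-\log(1-I)$. This function is convex, because the tail of a log-concave density is log-concave. By Lemma 4, there is $C\ge0$ such that $u_k\tau(u_k)\le\log k+C$ for all $k\ge2$. On $[u_{k-1},u_k]$ one has $\Lambda(u)\ge\log(2k-2)\ge\log k$. Since $u_1=0$ and $u\tau(u)$ is nondecreasing on $[0,\infty)$,

$$u\tau(u)\le\Lambda(u)+C\quad\text{for all }u\ge0.\tag{25}$$

The function $G(u)=uK(u)-(1-I(u))(\Lambda(u)+C)$ tends to 0 at infinity. By (25),

$$G'(u)=K(u)\big(\Lambda(u)+C-u\tau(u)\big)\ge0.$$

Thus $G\le0$, which means that $u\Lambda'(u)\le\Lambda(u)+C$. Hence $(\Lambda(u)+C)/u$ decreases to a finite limit $\lambda$, and $\Lambda(u)-\lambda u\ge-C$.

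By convexity, $\Lambda'$ increases to $\lambda\ge\Lambda'(0)>0$. So $\Lambda(u)-\lambda u$ is nonincreasing and bounded below, and it converges. Since $K=\Lambda'e^{-\Lambda}$, condition (c) follows. □

**2.4. Iterated quantiles.** Place the observations at the leaves of a rooted tree of depth $D$. The tree is regular: every vertex at level $s=1,\dots,D$ has $n_s$ children and returns the $k_s$-th smallest of their values. Let $Q$ be the value at the root, and put

$$l_s=n_s-k_s+1,\qquad L=\sum_{s=1}^D\log(k_sl_s).\tag{26}$$

Tukey's ninther [12] and the remedian [10] are examples. By distributivity, $Q$ has the form (9).

Let $\mathcal V$ be the class of smooth functions, of any number of variables, whose gradient $w$ is everywhere a probability vector and whose Hessian satisfies $|D^2T[v,v]|\le\operatorname{Var}_w(v)$. Let $e_l$ be the $l$-th elementary symmetric polynomial. The ratios $e_l/e_{l-1}$, and the recursion used below, come from Marcus and Lopes [8].

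LEMMA 5. *The class $\mathcal V$ is closed under composition. For $1\le l\le n$ it contains the function*

$$R_l(x)=\log\frac{e_l(e^{x_1},\dots,e^{x_n})}{e_{l-1}(e^{x_1},\dots,e^{x_n})},$$

*which, with $k=n-l+1$, satisfies*

$$-\log l\le R_l(x)-x_{(k)}\le\log k.\tag{27}$$

PROOF. Let $F,F_1,\dots,F_n\in\mathcal V$ have gradients $\gamma,w^1,\dots,w^n$ at the relevant points. The composition $F(F_1,\dots,F_n)$ has gradient $w=\sum_j\gamma_jw^j$. With $y_j=w^j\cdot v$, its second derivative is $D^2F[y,y]+\sum_j\gamma_jD^2F_j[v,v]$. In absolute value this is at most

$$\operatorname{Var}_\gamma(y)+\sum_j\gamma_j\operatorname{Var}_{w^j}(v)=\operatorname{Var}_w(v).$$

The class contains the coordinate functions, $R_1=\log\sum_ie^{x_i}$, and $-\log\sum_ie^{-x_i}$. It is also closed under adding constants. Put $z_i=e^{x_i}$, and let $z^i$ denote $z$ with its $i$-th entry removed. For $l\ge2$, the identities $l\,e_l(z)=\sum_iz_ie_{l-1}(z^i)$ and $e_{l-1}(z)=e_{l-1}(z^i)+z_ie_{l-2}(z^i)$ give

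$$\frac{e_l(z)}{e_{l-1}(z)}=\frac1l\sum_{i=1}^n\Big(\frac1{z_i}+\frac{e_{l-2}(z^i)}{e_{l-1}(z^i)}\Big)^{-1}.$$

Thus $R_l\in\mathcal V$ by induction on $l$.

Finally, arrange that $z_1\ge\dots\ge z_n$, so that $\log z_l=x_{(k)}$. Every $l$-element set contains an index $i\ge l$, whence $e_l\le kz_le_{l-1}$. Every $(l-1)$-element set can be enlarged by an index $i\le l$, and each $l$-element set arises in this way at most $l$ times. Hence $z_le_{l-1}\le l\,e_l$, and (27) follows. □

THEOREM 5. *For the iterated quantile on a regular tree of any depth,*

$$h(L-4)\le\inf\{\omega(T):\kappa(T)\le1/h\}\le hL.\tag{28}$$

*If the logistic estimator (3), (6) is used at every vertex with the same $h$, the resulting statistic has curvature at most $1/h$ and error range at most $h(L+D\log4)$.*

PROOF. Let $h=1$. Using $R_{l_s}$ at level $s$ gives a member of $\mathcal V$, whose curvature is therefore at most 1. Order statistics are monotone and commute with translations, so the bounds (27) add over the levels. This proves the upper bound in (28). The same argument with Theorem 1 proves the last assertion.

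For the lower bound, call a vector in $\{0,1\}^m$ *critical* if, at each level $s$, every vertex of value 0 has exactly $k_s$ children of value 0, and every vertex of value 1 has exactly $l_s$ children of value 1.

A critical vector with root value 0 has $\prod_sk_s$ paths of zeros from the root to a leaf. Changing the leaf of such a path changes exactly the values on that path, and gives a critical vector with root value 1. Symmetrically, a critical vector with root value 1 has $\prod_sl_s$ such neighbours. Theorem 2, applied to the boundary edges between critical vectors, completes the proof. □

Note that the constant 4 in (28) does not grow with the depth. With $h=1$, the optimal error range of the iterated median of three is $D\log4+O(1)$, or about $1.26\log m$, compared with $2\log m+O(1)$ for the ordinary median. Since $k_sl_s\ge n_s$, the error range of the iterated kernel estimator is within a factor $1+o(1)$ of the optimum as $\min_sn_s\to\infty$, uniformly in $D$. For $D=1$, formula (28) is the result announced in the abstract. The exact additive constant is not determined here.

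**3. A procedure for prescribed tolerances.** In applications a small error in rank is often as acceptable as a small error in value. Let ranks $k\le k'$ and a number $\varepsilon>0$ be given, and require that

$$x_{(k)}-\varepsilon\le T(x)\le x_{(k')}+\varepsilon\quad\text{for every sample }x.\tag{29}$$

Put $d=k'-k+1$ and $l=m-k+1$, assume $d<m$, and define

$$\alpha=\log\Big(\frac{2k'}d-1\Big),\qquad\beta=\log\Big(\frac{2l}d-1\Big),\tag{30}$$

$$r=\frac{k+k'-1}{2m},\qquad h=\frac{2\varepsilon}{\alpha+\beta}.\tag{31}$$

THEOREM 6. *With the logistic kernel and parameters (31), the statistic $\hat q-h(\alpha-\beta)/2$ satisfies (29) and has curvature at most $(\alpha+\beta)/(2\varepsilon)$. Every function $T$ satisfying (29) has*

$$\kappa(T)\ge\frac{\alpha+\beta-7}{2\varepsilon}.\tag{32}$$

PROOF. Inequality (5) becomes

$$x_{(k)}-h\beta\le\hat q\le x_{(k')}+h\alpha.\tag{33}$$

Together with the Hessian bound of Theorem 1, this gives the first assertion.

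Let $T$ satisfy (29), and put $a=\lfloor k'/d\rfloor$ and $b=\lfloor l/d\rfloor$. From $y\in\mathbb R^{a+b-1}$ form a sample of size $m$ by repeating each coordinate $d$ times, then adding $k'-ad$ entries equal to $-M$ and $l-bd$ entries equal to $M$. Let $T_M(y)$ be the value of $T$ at this sample. Then $\kappa(T_M)\le\kappa(T)$.

For $M>\|y\|$, all ranks from $k$ to $k'$ carry the value $y_{(a)}$, so $|T_M(y)-y_{(a)}|\le\varepsilon$. The pointwise limit of $T_M$ along a free ultrafilter on the positive integers therefore has curvature at most $\kappa(T)$ and error range at most $2\varepsilon$ with respect to $y_{(a)}$. Theorem 3 gives $2\varepsilon\kappa(T)\ge\log(ab)-4$. Finally,

$$\alpha+\beta\le\log\big((2a+1)(2b+1)\big)\le\log(9ab),$$

and $4+\log9<7$. □

Near the median, $\alpha+\beta$ equals $2\log m+O(1)$ when no error in rank is allowed. It equals $\log m+O(1)$ when $d$ has the order $\sqrt m$ of sampling fluctuations, and it is bounded when $d$ is proportional to $m$.

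A statistic that meets tolerances (29), with curvature within $7/(2\varepsilon)$ of the least possible, is thus obtained in three steps:

(a) compute $\alpha$, $\beta$, $r$ and $h$ from (30)–(31);

(b) solve equation (3) with the logistic kernel, for example by bisection on interval (33);

(c) subtract $h(\alpha-\beta)/2$ from the solution.
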